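\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[The MH-spectral gap and geometric ergodicity]{A short proof that the MH-spectral gap implies geometric ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Choi: a Markov chain with a positive Metropolis-Hastings (MH) spectral gap and a finite burn-in is geometrically ergodic, and so is its time-reversal. Earlier arguments reach almost every starting point through small sets and renewal theory. We truncate the transition density instead, and obtain a linear recursion for the $L^2$ norm of the distance to stationarity. The proof gives every rate larger than one minus the gap, and uses neither irreducibility nor aperiodicity.

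\smallskip
\noindent\textbf{AMS 2010 subject classifications}: Primary 60J05; Secondary 60J10, 37A25

\noindent\textbf{Keywords}: non-reversible Markov chain; Metropolis-Hastings reversiblization; spectral gap; geometric ergodicity; mixing time
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $P$ be a Markov kernel on a general state space, with stationary distribution $\pi$ and time-reversal $P^*$. When $P\neq P^*$, the speed of convergence to $\pi$ is often studied through self-adjoint operators built from $P$, such as $PP^*$ in \cite{Fill91} and $P^{*k}P^k$ in \cite{Paulin15}. \cite{Choi} uses two Metropolis-Hastings (MH) kernels, formed from the minimum and the maximum of the densities of $P$ and $P^*$, to define an MH-spectral gap. The main theorem of that paper, Theorem 5.3, states that a positive gap with a finite burn-in makes $P$ and $P^*$ geometrically ergodic, both from an initial distribution and from $\pi$-almost every point.

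The hypothesis concerns quadratic forms on $L^2(\pi)$, whereas a point mass usually has no density. The main difficulty is to pass from one to the other. Three lines of earlier work are relevant.

The first is the original proof. It compares the total variation distance of $P^n$ with those of its two MH kernels, one of which need not be Markovian. It then applies a theorem of \cite{RR97} to each of these kernels, and adapts a further argument from that paper for general state spaces.

The second is the general fact that, for $\phi$-irreducible chains, geometric decay in $L^2(\pi)$ implies geometric convergence from almost every point; see \cite{RR97}, \cite{KM12} and \cite{GLR}. Combining it with the operator norm bound in \citet[Lemma 6.1]{Choi} is the shortest route to the theorem that we could assemble from the literature. As \citet[Remarks 4.4 and 4.5]{Bradley} explains, this fact is deduced from two substantial results. One is the existence of small sets \citep[Theorem 5.2.2]{MT09}. The other is Theorem 1 of \cite{NT78}, which builds on the renewal theorem of \cite{Kendall}.

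The third is the decomposition of a kernel into a part with bounded density and a remainder, an idea that goes back to \cite{Doeblin}. \cite{Hennion} uses it to compute essential spectral radii on spaces of bounded functions. Recently \cite{Forre} truncated densities to prove convergence in total variation without small sets, though without a rate.

We borrow the decomposition from the third line and use it to dispense with the machinery of the first two. Our contributions are as follows.
\begin{enumerate}
\item We prove Choi's theorem from two elementary lemmas. Lemma \ref{lem:norm}, a variant of \citet[Lemma 6.1]{Choi} with a short proof, bounds the norm of $P^n$. Lemma \ref{lem:rec} is the new step: a recursion that replaces small sets and renewal theory. The only outside facts needed are basic measure theory and the formula for the norm of a self-adjoint operator.
\item In a separate section, we show that the brevity does not depend on the existence of densities. The same recursion handles every $\phi$-irreducible chain, and for a qualitative conclusion a gap at a single time is enough.
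\end{enumerate}

Section \ref{sec:prelim} sets up the notation and the MH kernels. Section \ref{sec:main} states and proves the theorem, with a mixing time bound and an example. Section \ref{sec:general} contains the extension, on which nothing else depends.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(\X,\mathcal{F})$ is countably generated, and $P$ and $P^*$ are Markov kernels with stationary distribution $\pi$ such that $\pi(dx)P^*(x,dy)=\pi(dy)P(y,dx)$. Functions are real-valued and $\pi(f):=\int f\,d\pi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $L^2_0(\pi)$ for the subspace of functions with mean zero.

By Jensen's inequality, $P$ is a contraction of $L^2(\pi)$. It preserves $L^2_0(\pi)$ and its adjoint is $P^*$. Hence the numbers
\[
b_n:=\|P^n\|_{L^2_0\to L^2_0}\leq 1
\]
are the same for $P$ and for $P^*$. For a bounded self-adjoint operator $M$ preserving $L^2_0(\pi)$, let $\lambda(M)$ and $\Lambda(M)$ be the infimum and supremum of $\langle Mf,f\rangle$ over unit vectors $f\in L^2_0(\pi)$. These are the endpoints of the spectrum of $M$ on $L^2_0(\pi)$, and its norm there is $\max\{|\lambda(M)|,|\Lambda(M)|\}$.

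The total variation distance is $\|\nu-\pi\|_{TV}:=\sup_A|\nu(A)-\pi(A)|$. We put
\[
D_n(x):=\sup_{|f|\leq1}|P^nf(x)-\pi(f)|=2\|P^n(x,\cdot)-\pi\|_{TV}\leq 2 .
\]
This function is measurable, since the supremum over sets may be restricted to a countable generating algebra.

\subsection{The two Metropolis-Hastings kernels}

Until Section \ref{sec:general} we keep the standing assumption of \citet[Section 3]{Choi}: $P(x,\cdot)$, $P^*(x,\cdot)$ and $\pi$ have densities with respect to one reference measure, and that of $\pi$ is positive almost everywhere. We may then take $\pi$ itself as the reference measure. Thus $P(x,dy)=p(x,y)\pi(dy)$ with $p$ jointly measurable, and $P^*$ and all the powers of $P$ also have densities.

\begin{definition}[MH kernels]
Let $K$ be a power of $P$, with density $k$. Set
\[
m_1(x,y):=\min\{k(x,y),k(y,x)\},\qquad m_2(x,y):=\max\{k(x,y),k(y,x)\},
\]
and for $i=1,2$ define $M_i=M_i(K)$ by
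\[
M_if(x):=f(x)+\int\big(f(y)-f(x)\big)\,m_i(x,y)\,\pi(dy).
\]
\end{definition}

These are the kernels of \citet[Definitions 3.1 and 3.2]{Choi}, with the holding term determined by $M_i\one=\one$. They are bounded and self-adjoint because $m_i$ is symmetric and $m_i(x,y)\leq k(x,y)+k(y,x)$. Expanding the square and using stationarity gives
\begin{equation}\label{eq:dirichlet}
\langle f-Kf,f\rangle=\frac12\iint\big(f(x)-f(y)\big)^2k(x,y)\,\pi(dx)\pi(dy).
\end{equation}
By the symmetry of $m_i$, the same identity holds with $M_i$ and $m_i$ in place of $K$ and $k$. Since $m_1\leq k\leq m_2$, we obtain
\begin{equation}\label{eq:peskun}
\langle M_2(K)f,f\rangle\leq\langle Kf,f\rangle\leq\langle M_1(K)f,f\rangle,\qquad f\in L^2(\pi).
\end{equation}
This is the comparison of \cite{Peskun} and \cite{Tierney}, in the form of \citet[Lemma 3.2]{Choi}.

\section{Geometric ergodicity and mixing time from the MH-spectral gap}\label{sec:main}

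\begin{definition}[Geometric ergodicity]\label{def:ge}
$P$ is \emph{geometrically ergodic} if there is $\rho<1$ such that every probability measure $\nu$ with $d\nu/d\pi\in L^2(\pi)$ satisfies
\[
\|\nu P^n-\pi\|_{TV}\leq C_\nu\rho^n,\qquad n\in\N,
\]
for some $C_\nu<\infty$. It is \emph{$\pi$-a.e.\ geometrically ergodic} if such a bound holds with $\nu=\delta_x$ for $\pi$-almost every $x$.
\end{definition}

\begin{rk}\label{rk:def}
The condition $d\nu/d\pi\in L^2(\pi)$ is the one in \cite{RR97}, whose theorem Choi quotes and applies. It is left out of the wording of \citet[Definition 5.2]{Choi}. Some such condition must be understood, because the theorem is false for arbitrary $\nu$; see Example \ref{ex:ar}.
\end{rk}

\begin{definition}[MH-spectral gap; \citealp{Choi}]
For $n\in\N$ let
\[
s_n:=\max\big\{|\lambda(M_2(P^n))|,\ \Lambda(M_1(P^n))\big\},\qquad \C:=\{n\in\N: s_n<1\}.
\]
Put $\beta^{MH}:=\sup_{n\in\C}s_n^{1/n}$, with $\beta^{MH}:=1$ if $\C$ is empty. The MH-spectral gap is $\gamma^{MH}:=1-\beta^{MH}$. When $\C^c:=\N\setminus\C$ is finite, the \emph{burn-in} is $t^*:=\max(\C^c\cup\{0\})$.
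\end{definition}

\subsection{Main results}

The following is Theorem 5.3 of \cite{Choi}, with rates added. The original also assumes $\phi$-irreducibility and aperiodicity, which we do not need.

\begin{theorem}\label{thm:main}
If $|\C^c|<\infty$ and $\gamma^{MH}>0$, then $P$ and $P^*$ are geometrically ergodic and $\pi$-a.e.\ geometrically ergodic. More precisely, with $\beta:=\beta^{MH}$, the following statements hold for $P$ and likewise for $P^*$.
\begin{enumerate}
\item[(i)] If $\nu$ is a probability measure with density $h\in L^2(\pi)$, then
\[
\|\nu P^n-\pi\|_{TV}\leq\frac{1+\sqrt2}{2}\,\|h-1\|\,\beta^n,\qquad n>t^*.
\]
\item[(ii)] For every $\rho\in(\beta,1)$ there is $V:\X\to[0,\infty]$ with $\pi(V^2)<\infty$ such that
\[
\|P^n(x,\cdot)-\pi\|_{TV}\leq V(x)\rho^n,\qquad x\in\X,\ n\in\N.
\]
\end{enumerate}
\end{theorem}

For finite chains, part (i) bounds the mixing time $t_{mix}(\epsilon)$, the first $n$ at which $\max_x\|P^n(x,\cdot)-\pi\|_{TV}\leq\epsilon$.

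\begin{corollary}\label{cor:mix}
Under the hypotheses of Theorem \ref{thm:main}, let $\X$ be finite with $\pi_{min}:=\min_x\pi(x)>0$. Then, for $\epsilon>0$,
\[
t_{mix}(\epsilon)\leq\max\left\{t^*+1,\ \left\lceil\frac{\log(c/\epsilon)}{\gamma^{MH}}\right\rceil\right\},
\qquad c:=\frac{1+\sqrt2}{2}\sqrt{\frac{1-\pi_{min}}{\pi_{min}}}.
\]
\end{corollary}

The bound in \citet[Corollary 5.1]{Choi} has the larger constant $1/\pi_{min}$ in place of $c$.

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:mix}}

The first lemma turns the MH-spectral gap into a norm bound. The use of the two times $n$ and $2n$ comes from \citet[Lemma 6.1]{Choi}, where it serves to bound variances.

\begin{lemma}\label{lem:norm}
Under the hypotheses of Theorem \ref{thm:main}, $b_n\leq(1+\sqrt2)\beta^n$ for all $n>t^*$.
\end{lemma}

\begin{proof}
Put $K=P^n$ and $b=\beta^n$, and let $f\in L^2_0(\pi)$ be a unit vector. Both $n$ and $2n$ lie in $\C$, so \eqref{eq:peskun} gives $|\langle Kf,f\rangle|\leq b$ and $|\langle K^2f,f\rangle|\leq b^2$. By the first bound, the self-adjoint operator $K+K^*$ has norm at most $2b$ on $L^2_0(\pi)$. Therefore
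\[
\|Kf\|^2=\langle(K+K^*)f,Kf\rangle-\langle f,K^2f\rangle\leq 2b\,\|Kf\|+b^2,
\]
which gives $\|Kf\|\leq(1+\sqrt2)b$.
\end{proof}

The second lemma passes to individual starting points. It makes no use of the MH kernels or of the density assumption.

\begin{lemma}\label{lem:rec}
Suppose that $P=G+R$, where $G$ and $R$ are nonnegative kernels and $G(x,\cdot)\leq N\pi$ for all $x$ and some $N<\infty$. Then
\begin{equation}\label{eq:rec}
\|D_{n+m+1}\|\leq\big(\|R\one\|+b_m\big)\|D_n\|+Nb_n,\qquad m,n\in\N.
\end{equation}
Consequently $\sum_n\rho^{-n}\|D_n\|<\infty$ whenever $\rho\in(0,1)$ and $m\in\N$ satisfy
\begin{equation}\label{eq:cond}
\|R\one\|+b_m<\rho^{m+1}\qquad\text{and}\qquad B:=\sum_n\rho^{-n}b_n<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $|f|\leq1$ and $g=P^nf-\pi(f)$. Then $|g|\leq D_n$ everywhere and $\|g\|\leq b_n$. We use the first bound under $R$ and the second under $G$:
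\[
|P^{n+m+1}f-\pi(f)|=|RP^mg+GP^mg|\leq RP^mD_n+N\pi(|P^mg|)\leq RP^mD_n+Nb_n .
\]
The right side does not depend on $f$, so it bounds $D_{n+m+1}$. Next, write
\[
RP^mD_n=\pi(D_n)\,R\one+RP^m\big(D_n-\pi(D_n)\big).
\]
Since $0\leq R\leq P$, the kernel $R$ is a contraction of $L^2(\pi)$. The two terms therefore have norms at most $\|R\one\|\,\|D_n\|$ and $b_m\|D_n\|$. This proves \eqref{eq:rec}.

Now assume \eqref{eq:cond}. Put $\theta=\rho^{-m-1}(\|R\one\|+b_m)<1$ and $S_j=\sum_{n=1}^j\rho^{-n}\|D_n\|$. Dividing \eqref{eq:rec} by $\rho^{n+m+1}$ and summing over $n\leq j$ gives
\[
S_j\leq S_{j+m+1}\leq S_{m+1}+\theta S_j+N\rho^{-m-1}B .
\]
Each $S_j$ is finite and $\theta<1$, so the sequence $(S_j)$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $|f|\leq1$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\nu P^n(f)-\pi(f)|=\big|\langle h-1,\,P^n(f-\pi(f))\rangle\big|\leq\|h-1\|\,b_n,
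\end{equation}
and (i) follows from Lemma \ref{lem:norm}.

For (ii), fix $\rho\in(\beta,1)$. By Lemma \ref{lem:norm}, $\sum_n\rho^{-n}b_n<\infty$, so we can choose $m$ with $b_m<\rho^{m+1}$. Split $P$ at height $N$:
\[
G(x,dy)=\min\{p(x,y),N\}\,\pi(dy),\qquad R(x,dy)=\big(p(x,y)-N\big)_+\,\pi(dy).
\]
For each $x$ we have $R\one(x)\leq1$, and $R\one(x)\to0$ as $N\to\infty$. By dominated convergence $\|R\one\|\to0$, so \eqref{eq:cond} holds for large $N$. Lemma \ref{lem:rec} shows that $V:=\sum_n\rho^{-n}D_n$ belongs to $L^2(\pi)$, and plainly $D_n\leq V\rho^n$.

Finally, $P^*$ has a density and the same numbers $b_n$, so both arguments apply to it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Apply (i) to $\nu=\delta_x$, for which $\|h-1\|^2=1/\pi(x)-1$, and use $\beta\leq e^{-\gamma^{MH}}$.
\end{proof}

\begin{rk}
Choi's proof displays a bound of the form $C_x\beta^n$, which is not part of the statement of the theorem. The constants there are attached to the kernels $M_i(P^n)$, and so may depend on $n$. Part (i) proves such a bound for $n>t^*$ whenever $\pi(\{x\})>0$. At other points we obtain every rate $\rho>\beta$, and make no claim about $\rho=\beta$.
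\end{rk}

\subsection{Example}

Integrating (ii) gives geometric convergence from every $\nu$ with $\nu(V)<\infty$. The next example shows that no such conclusion holds for all $\nu$.

\begin{example}[Gaussian autoregression]\label{ex:ar}
Let $X_{n+1}=\frac12X_n+\frac{\sqrt3}{2}Z_{n+1}$, with independent standard normal $Z_n$. The chain has a positive transition density, so it is $\phi$-irreducible and aperiodic. It is reversible with respect to the standard normal law $\pi$, and the Hermite polynomials form an orthogonal eigenbasis with eigenvalues $2^{-j}$, $j\geq0$. Hence $M_1(P^n)=M_2(P^n)=P^n$, $\C=\N$ and $\gamma^{MH}=1/2$.

Let $X_0\sim\nu$, where $\nu((t,\infty))=1/\log t$ for $t\geq e$. The variable $X_n-2^{-n}X_0$ is symmetric and independent of $X_0$. For $n\geq2$ it follows that
\[
\|\nu P^n-\pi\|_{TV}\geq\frac12\,\nu\big((n2^n,\infty)\big)-\pi\big((n,\infty)\big)\geq\frac1{4n}-e^{-n^2/2},
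\]
which does not decay geometrically.
\end{example}

\section{Chains without densities}\label{sec:general}

We now drop the density assumption. For a power $K$ of $P$, let $F(dx,dy)=\pi(dx)K(x,dy)$. Let $F_1$ and $F_2$ be the minimum and the maximum of the measure $F$ and its transpose. We define the bounded self-adjoint operators $M_i(K)$ by
\[
\langle f-M_i(K)f,f\rangle=\frac12\int\big(f(x)-f(y)\big)^2\,dF_i .
\]
For $i=1$ this is the general MH kernel of \cite{Tierney}. Since $F_1\leq F\leq F_2$, the comparison \eqref{eq:peskun} remains valid. The numbers $s_n$ and the set $\C$ are defined as before.

\subsection{Main result}

\begin{theorem}\label{thm:general}
If $P$ is $\phi$-irreducible and $\C\neq\emptyset$, then $P$ and $P^*$ are geometrically ergodic and $\pi$-a.e.\ geometrically ergodic.
\end{theorem}

We use one standard fact from measure theory. On a countably generated space, the absolutely continuous part of a Markov kernel with respect to $\pi$ has a jointly measurable density; see, for instance, \citet[Proposition 55]{Forre}.

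\subsection{Proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix $n\in\C$ and put $K=P^n$. For a unit vector $f\in L^2_0(\pi)$, let $g=Kf$ and $u=f+g$. Using $F\geq F_1$, the symmetry of $F_1$, and $a^2+b^2\geq\frac12(a-b)^2$, we get
\begin{align*}
1-\|g\|^2&=\int\big(f(y)-g(x)\big)^2dF
\geq\frac12\int\Big[\big(f(y)-g(x)\big)^2+\big(f(x)-g(y)\big)^2\Big]dF_1\\
&\geq\frac14\int\big(u(y)-u(x)\big)^2dF_1\geq\frac{1-s_n}{2}\,\|u\|^2 .
\end{align*}
By \eqref{eq:peskun}, $\|u\|\geq\langle u,f\rangle\geq1-s_n$. Hence $b_n^2\leq1-\frac12(1-s_n)^3<1$. The sequence $(b_j)$ is submultiplicative, so it decays geometrically, and \eqref{eq:cs} gives geometric ergodicity of $P$ and $P^*$.

Let $p_\ell$ be the density of the absolutely continuous part of $P^\ell$. We claim that some $p_\ell$ is not $\pi\otimes\pi$-a.e.\ zero. Otherwise there are a point $x$ and a $\pi$-null set $A$ with $P^\ell(x,A)=1$ for all $\ell\geq1$. Irreducibility then forces $\phi(A^c)=0$, so $\phi(A)>0$ and $\sum_\ell P^\ell(y,A)>0$ for every $y$. Integrating against $\pi$ contradicts $\pi(A)=0$.

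For such an $\ell$, split $P^\ell=G+R$ with $G(x,dy)=\min\{p_\ell(x,y),1\}\pi(dy)$. Then $\|R\one\|<1$. Taking $m$ large and then $\rho$ close to $1$, we can satisfy \eqref{eq:cond} for the kernel $P^\ell$. By Lemma \ref{lem:rec}, $P^\ell$ is $\pi$-a.e.\ geometrically ergodic. So is $P$, because $D_j(x)$ is non-increasing in $j$.

Finally, $P^{*\ell}(x,dy)\geq p_\ell(y,x)\pi(dy)$ for $\pi$-almost every $x$, as one checks on a countable generating algebra. Thus $P^{*\ell}$ also has a nonzero absolutely continuous part, and the previous paragraph applies to $P^*$.
\end{proof}

\end{document}
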